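\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{op}[theorem]{Open Problem}
\numberwithin{equation}{section}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{Exchangeability forces the Buckley-Osthus model:\\ rigidity and scaling limits of growing networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies growing networks with two symmetries: the likelihood does not depend on the order of arrival, and nodes of equal degree are equally attractive.
No parametric form is assumed.
We prove that if the proportion of leaves has a limit in $(0,1)$, then the attachment rule converges almost surely, in total variation, to an affine rule of Buckley-Osthus type.
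Power-law growth of a single degree has the same consequence.
When the proportion of leaves is only bounded below, we determine all possible scaling limits of the degree counts.
We also prove that under these symmetries, interacting communities must share one degree distribution and cannot be recovered better than by guessing.
Some open problems are given.
\end{abstract}

\section{Introduction}

Growing networks are usually fitted by preferential attachment.
A new node links to an old one with probability proportional to an affine function of its degree \cite{BA99, BO04}.
The intercept determines the power-law exponent, and is estimated by maximum likelihood \cite{GV17, GTT}.
The affine form, however, is an assumption, and other attachment functions give very different degree distributions \cite{RTV}.

Guo, Tang and Tang \cite{GTT} proved consistency of the maximum likelihood estimate (MLE) in two models, the {\em Buckley-Osthus model} and the {\em block preferential attachment model} (BPAM).
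They pointed to a structural difference between them.
The first is {\em exchangeable}, in that its likelihood ignores the order in which the nodes arrived, and the second is not.
This raises two questions.
\begin{itemize}
\item Is the Buckley-Osthus model one convenient choice among many, or is it dictated by its symmetry, as i.i.d.\ sampling is by de Finetti's theorem?
\item Is the order dependence of the BPAM a defect that a better block model could avoid?
\end{itemize}

We answer both questions for exchangeable networks in which nodes of equal degree are equally likely to be chosen.
The attachment probabilities may otherwise depend on time and on the whole past.
This class is infinite dimensional, and it contains laws that are singular with respect to all mixtures of Buckley-Osthus models.
Nevertheless it is rigid.
\begin{itemize}
\item One number, the limiting proportion of leaves, determines the asymptotic attachment rule, the degree distribution and the growth exponent of every node. The rule is affine. Hence the Buckley-Osthus MLE estimates the power-law exponent consistently even when the model is false.
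\item If the proportion of leaves is bounded below but need not converge, the scaling limits of the degree counts are indexed by measures on $[0,\infty)$, apart from a sequence of bounded-degree cases. All these limits occur.
\item With communities, exchangeability makes the memberships unrecoverable. So it is only by giving up this symmetry that the BPAM can have communities that are visible in the graph.
\end{itemize}

The closest earlier results are of parametric type.
Crane and Xu \cite{CX21} named the symmetry {\em shape exchangeability}. They showed that among the rules given by one fixed function of the degree, only the affine ones have it.
Panholzer and Prodinger \cite{PP07} found the same families among the simple varieties of increasing trees \cite{BFS92} that can be grown node by node.
See \cite{GP06} for the analogue for partitions.
In these works a product form with fixed weights is assumed, and the conclusion follows by algebra.
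Gnedin and Olshanski \cite{GO06} solved the boundary problem for the Eulerian triangle, which in our language covers likelihoods depending only on the number of leaves.
The work \cite{BO17} assumes an affine rule and varies the arrival times of the nodes.

For the BPAM, the communities have in general different degree exponents \cite{J13}, and this is exploited for recovery in \cite{HS19, WW26}.

Our proofs borrow two ideas.
Applying de Finetti's theorem to the subtrees of a growing tree is familiar from \cite{EGW12, Janson19}.
The link between singletons and the rate of new blocks in an exchangeable partition goes back to \cite{Good53, Karlin67}; see also \cite{GHP07}.
The new step is to compute certain survival probabilities twice, once from each symmetry.
This gives a closed system of differential equations for the attachment rates.

The paper is arranged as follows.
\begin{itemize}
\item Section \ref{s2} describes the models, states the results and gives the central argument.
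\item Section \ref{s3} constructs exchangeable models with explicit likelihoods, which show that the results are sharp.
\item Section \ref{s4} discusses what remains open.
\end{itemize}
The remaining proofs are in the appendices.

\section{Models and main results}
\label{s2}

\subsection{Exchangeable growth models}

Nodes $1,2,\ldots$ arrive one at a time, and node $n$ is linked to a random {\em parent} $f(n)\in[n]:=\{1,\ldots,n\}$.
The choice $f(n)=n$ is a self-loop, and starts a new component.
Let $G_n$ be the graph on $[n]$ and $\F_n:=\sigma(G_n)$.
Let $d_n(v)$ be the degree of $v$, a self-loop counting twice, and let $Z^n_k$ be the number of nodes of degree $k$.
A {\em leaf} is a node of degree $1$.
A possible value $g$ of $G_n$ is called a {\em history}, and $L(g):=\PP(G_n=g)$ is its likelihood.
Our assumptions are as follows.
\begin{itemize}
\item[(E)] {\em Exchangeability.} $L(g)=L(g')$ whenever the histories $g$ and $g'$ are isomorphic as graphs.
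\item[(D)] {\em Equal degrees are treated equally.} There are $\F_n$-measurable variables $q_n(k)$ such that $\PP(f(n+1)=v\mid\F_n)=q_n(d_n(v))$ for $v\le n$. We put $q_n(k)=0$ if $Z_k^n=0$.
\item[(C)] {\em Few components.} The number of self-loops in $G_n$ is $o(n)$ almost surely.
\end{itemize}
Both (E) and (D) hold if $L(g)$ depends only on the multiset of degrees.
This is the case for the Buckley-Osthus model with parameter $a>0$, where
\begin{equation}
\label{eq:BO}
q_n(k)=\frac{k+a-1}{(a+1)n+a},\qquad
L^{BO}_a(G_n)=\frac{\prod_{v\le n}\prod_{k=1}^{d_n(v)-1}(a+k-1)}{\prod_{l=1}^n(la+l-1)}.
\end{equation}

Let $\Theta:=[0,1)\cup\{-1,-\frac12,-\frac13,\ldots\}$. For $\theta\in\Theta$ and $k\ge1$, put
\begin{equation}
\label{eq:pk}
\rho_k:=\big(1+\theta(k-2)\big)_+,\qquad p_k:=\frac1{1+\rho_k}\prod_{j=1}^{k-1}\frac{\rho_j}{1+\rho_j}.
\end{equation}
For $\theta=1/(a+1)$, the weights $\rho_k$ are those of \eqref{eq:BO}, and $p_k\asymp k^{-2-a}$ is the Buckley-Osthus degree distribution.
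The value $\theta=0$ is uniform attachment, and $\theta=-1/j$ is uniform growth in a tree of degree $j+2$.
In all cases,
\begin{equation}
\label{eq:ident}
p_1=\frac1{2-\theta},\qquad \sum_{j>k}p_j=\rho_kp_k,\qquad \sum_{k\ge1}\rho_kp_k=1,\qquad\sum_{k\ge1}kp_k=2.
\end{equation}
Indeed, the second identity follows by telescoping.
These tails are summable because $\theta<1$, and their sum $S$ satisfies $S=1+\theta(S-1)$.

\subsection{Exchangeable block models}

Now let each node $v$ arrive with a membership $c_v\in[K]$.
Histories and $\F_n$ include the memberships, and (E) refers to isomorphisms preserving them.
Assumption (D) becomes
\[
\PP(f(n+1)=v,\ c_{n+1}=i\mid\F_n)=q_n(c_v,d_n(v);i),\qquad v\le n.
\]
We add two assumptions.
\begin{itemize}
\item[(B)] {\em Bounded affinities.} There is $\delta>0$ such that $q_n(j,k;i)\ge\delta\, q_n(j,k;i')$ for all $n,j,k,i,i'$.
\item[(S)] {\em Stability.} Almost surely, the proportion of nodes that lie in community $i$ and have their parent in community $j$ converges to a constant $e_{ji}$, and the proportion of leaves within community $j$ converges to a constant $p^{(j)}\in(0,1)$.
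\end{itemize}
The limiting community sizes $\pi_i:=\sum_je_{ji}$ are positive by (B) and (C).
These assumptions are modeled on the BPAM with positive parameters \cite{GTT, J13}, for which the one that fails is (E).

\subsection{Theoretical results}

Recall that a positive sequence $x_n$ is {\em regularly varying} with index $\theta$ if $x_{\lfloor tn\rfloor}/x_n\to t^\theta$ for all $t>0$.
In our main result the limits are allowed to be random.

\begin{theorem}
\label{thm:main}
Assume {\rm (E), (D), (C)}. The following holds almost surely.
If $Z_1^n/n\to p\in(0,1)$, then $\theta:=2-1/p$ belongs to $\Theta$, and:
\begin{enumerate}
\item[(i)] $Z_k^n/n\to p_k$ for every $k\ge1$;
\item[(ii)] the attachment rule becomes affine, in the sense that
\[
\sum_{v\le n}\left|\PP(f(n+1)=v\mid\F_n)-\frac{\rho_{d_n(v)}}n\right|\longrightarrow0;
\]
\item[(iii)] if $\theta\ge0$, the degree of every node tends to infinity and is regularly varying with index $\theta$.
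\end{enumerate}
Conversely, if the degree of some node is regularly varying with index $\theta\in(0,1)$, then $Z_1^n/n\to1/(2-\theta)$.
\end{theorem}

In particular, the only possible limiting proportions of leaves in $(0,\frac12)$ are $\frac13,\frac25,\frac37,\ldots$.
Theorem \ref{thm:main} also removes the parametric assumption from the consistency theorem for the Buckley-Osthus model in \cite{GTT}.
Let $\widehat a_n$ maximize $a\mapsto L_a^{BO}(G_n)$ over a compact interval $\mathcal D\subset(0,\infty)$.

\begin{corollary}
\label{cor:mle}
Assume {\rm (E), (D), (C)}. Almost surely, if $Z_1^n/n\to p\in(\frac12,1)$ and $a_0:=\frac{1-p}{2p-1}\in\mathcal D$, then $\widehat a_n\to a_0$, and the limiting degree distribution has exponent $2+a_0$.
\end{corollary}

Next we drop the convergence assumption.
Extend $n\mapsto Z_k^n$ to $[0,\infty)$ by linear interpolation, with $Z^0_k=0$, and put $z^x_k(t):=Z_k^{xt}/x$ for $x>0$.
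These functions are $1$-Lipschitz.
So the family $z^x=(z_k^x)_{k\ge1}$ is relatively compact for locally uniform convergence of each coordinate.
A {\em scaling limit} is a limit point of $z^x$ as $x\to\infty$.

Let $\varphi$ be a positive smooth function on an open interval $I$, such that $T(\tau):=\int_{\inf I}^\tau d\sigma/\varphi(\sigma)$ maps $I$ onto $(0,\infty)$.
Write $\varphi_k:=(-1)^k\varphi^{(k)}$, and define $z^\varphi$ by
\begin{equation}
\label{eq:zphi}
z_k^\varphi(T(\tau)):=\varphi_{k-1}(\tau)\int_{\inf I}^\tau\frac{(\tau-\sigma)^{k-1}}{(k-1)!}\,\frac{d\sigma}{\varphi(\sigma)^2}.
\end{equation}
Replacing $\varphi(\tau)$ by $\varphi(\tau_0+c\tau)/c$, with $c>0$, does not change $z^\varphi$.
We call $\varphi$ {\em admissible} if moreover $\sup I=\infty$ and $\varphi(\tau)=\int e^{-\tau x}\nu(dx)$ for a measure $\nu$ on $[0,\infty)$.

\begin{theorem}
\label{thm:class}
Assume {\rm (E), (D), (C)}. Almost surely, if $\liminf Z_1^n/n>0$, then one of the following holds.
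\begin{enumerate}
\item[(a)] $Z_1^n/n$ converges to one of $\frac13,\frac25,\frac37,\ldots$.
\item[(b)] Every scaling limit is $z^\varphi$ for some admissible $\varphi$.
\end{enumerate}
Conversely, there is a model satisfying these assumptions whose set of scaling limits is almost surely $\{z^\varphi:\varphi\text{ admissible}\}$.
\end{theorem}

The Buckley-Osthus model corresponds to $\varphi(\tau)=\tau^{-a}$ on $(0,\infty)$.
We will see that in $z^\varphi$, a node of degree $k$ attracts links at rate $\varphi\,\varphi_k/\varphi_{k-1}$.
In case (b) this is nondecreasing in $k$, by the Cauchy-Schwarz inequality.
Thus, outside case (a), the symmetries alone imply that popular nodes are at least as attractive as unpopular ones.

Rigidity of the degree distribution is not special to trees.

\begin{theorem}
\label{thm:m}
Fix $m\ge1$. Let each node $n$ choose an ordered list of $m$ parents in $[n]$, with repetitions allowed.
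Assume that the likelihood of the first $n$ lists depends only on the multiset of in-degrees.
Almost surely, if the proportion of nodes of in-degree $0$ converges to $p\in(0,1)$, then the proportion of nodes of in-degree $k-1$ converges to the product $p_k$ in \eqref{eq:pk}, now with
\[
\rho_k=\big(\alpha+\theta(k-1)\big)_+,\qquad\alpha=\frac1p-1,\qquad\theta=1-\frac\alpha m.
\]
If $\theta<0$, then $\alpha/\theta$ is an integer.
\end{theorem}

Finally we turn to block models.

\begin{theorem}
\label{thm:block}
Assume {\rm (E), (D), (C), (B), (S)}. Then $p^{(1)}=\cdots=p^{(K)}$ and $\theta:=2-1/p^{(1)}\in\Theta$.
The matrix $P_{ji}:=e_{ji}/\pi_j$ is positive and stochastic, with $\pi P=\pi$. Moreover:
\begin{enumerate}
\item[(i)] Almost surely, the degree distribution within every community converges to $(p_k)$, and
\[
\sum_{v\le n}\sum_{i\le K}\left|\PP(f(n+1)=v,\ c_{n+1}=i\mid\F_n)-\frac{\rho_{d_n(v)}}nP_{c_vi}\right|\longrightarrow0.
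\]
\item[(ii)] Let $A_n\subset[n]$ be any function of the graph $G_n$, including its order of arrival but not its memberships. For every $i$,
\[
\frac1n\Big(\#\{v\in A_n:c_v=i\}-\pi_i|A_n|\Big)\longrightarrow0\quad\text{in }L^2.
\]
\end{enumerate}
\end{theorem}

By (ii), no estimator classifies correctly more than a fraction $\max_i\pi_i+o_{\PP}(1)$ of the nodes, even after the best relabeling of the communities.

\subsection{Roadmap to the proofs}

We fix an outcome in an event of probability one, and a sequence of $n$ along which $z^n\to z$.
Further subsequences are taken freely, and times such as $tn$ are rounded down.

The function $y_k(t):=t-\sum_{j\le k}z_j(t)$ counts the nodes of degree greater than $k$, so it is nondecreasing and Lipschitz.
We write $z_k>0$ to mean positivity on $(0,\infty)$, and in that case define the {\em rate} $r_k:=y_k'/z_k$.
If $z_k\equiv y_k\equiv0$ we put $r_k=0$.
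Whenever the rates are defined,
\begin{equation}
\label{eq:balance}
z_1'=1-r_1z_1,\qquad z_k'=r_{k-1}z_{k-1}-r_kz_k\quad(k\ge2).
\end{equation}
The rates determine $z$. Indeed, a nonzero solution of $x'=-r_kx$ cannot vanish as $t\downarrow0$.

We begin with the consequence of (D).
A {\em cohort} formed at time $n_0$ is an $\F_{n_0}$-measurable family of disjoint sets of nodes, each with the same list of degrees $k_1,\ldots,k_e$.
A member {\em survives} as long as none of its nodes gets a new child.

\begin{lemma}
\label{lem:cohort}
For each $n_0$, fix a list of polynomially many cohorts formed at time $n_0$. Almost surely the following holds for all of them.
If a cohort formed at time $wn$, $w>0$, has $cn+o(n)$ members, and $z_{k_1},\ldots,z_{k_e}>0$, then the number of survivors at time $tn\ge wn$ is
\[
cn\exp\Big(-\int_w^t(r_{k_1}+\cdots+r_{k_e})\Big)+o(n).
\]
\end{lemma}

\begin{proof}
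By the Azuma-Hoeffding inequality, a counting process with increments in $\{0,1\}$ stays within $N^{2/3}$ of its compensator up to time $N$, except with probability at most $2\exp(-N^{1/3}/2)$.
By the Borel-Cantelli lemma, this holds for all large $N$ and polynomially many processes at once.
Applying it to the number of nodes of degree greater than $k$, and using (C), we get for every scaling limit
\begin{equation}
\label{eq:flux}
\frac1n\sum_{sn\le l<tn}Z_k^l\,q_l(k)\longrightarrow y_k(t)-y_k(s).
\end{equation}
If $z_k>0$, it follows that $\sum_lq_l(k)\delta_{l/n}\to r_k(t)\,dt$ weakly on compact subintervals of $(0,\infty)$.
The number $C_l$ of survivors drops by one with conditional probability $C_l\sum_jq_l(k_j)$, and is otherwise unchanged.
So every limit $c(t)$ of $C_{tn}/n$ is Lipschitz and solves $c'=-c\sum_jr_{k_j}$.
\end{proof}

Next is the consequence of (E).
Fix $n_0$, and delete the nodes of $[n_0]$.
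The other nodes split into components.
Mark each component by the node of $[n_0]$ to which it was attached, or by $0$ if it contains a self-loop.

\begin{lemma}
\label{lem:exch}
Given $\F_{n_0}$, the law of this marked partition of $\{n_0+1,n_0+2,\ldots\}$ is invariant under finite permutations.
\end{lemma}

\begin{proof}
Let $\sigma$ permute $\{n_0+1,\ldots,N\}$, and let $g$ be a history on $[N]$.
Keep $[n_0]$ fixed, and relabel each component $A$ by the increasing bijection from $A$ to $\sigma(A)$.
Parents still precede their children.
So we obtain a history isomorphic to $g$, whose marked partition is the image under $\sigma$ of that of $g$.
The same operation with $\sigma^{-1}$ undoes this one. Now apply (E).
\end{proof}

Let $X_l$ be the mark of the component of $l>n_0$.
By de Finetti's theorem there is a random probability vector $M^{n_0}=(M_v^{n_0})_{0\le v\le n_0}$ such that, given $\F_{n_0}$ and $M^{n_0}$, the $X_l$ are i.i.d.\ with law $M^{n_0}$.
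In particular,
\begin{equation}
\label{eq:pred}
q_{n_0}(d_{n_0}(v))=\EE(M_v^{n_0}\mid\F_{n_0}).
\end{equation}
Comparing the two lemmas gives the key proposition.

\begin{proposition}
\label{prop:key}
Almost surely, every scaling limit with $z_1>0$ has the following property.
If $z_k>0$, then $r_k$ is smooth, and there are two possibilities. Either $r_k\equiv0$ and $z_j\equiv0$ for all $j>k$, or $r_k>0$, $z_{k+1}>0$ and
\begin{equation}
\label{eq:key}
(\log r_k)'=r_k-r_{k+1}-r_1.
\end{equation}
In particular, $z_1$ determines $z$.
\end{proposition}

\begin{proof}
Fix $0<s<w\le t$ and take $n_0=sn$. Among the nodes $v$ of degree $k$ at time $n_0$, let
\begin{itemize}
\item $U(t)$ count those that do not occur in $X_{n_0+1},\ldots,X_{tn}$;
\item $V(w,t)$ count those that occur exactly once there, at an index at most $wn$.
\end{itemize}
Changing one $X_l$ changes either count by at most $2$.
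By the bounded differences inequality and the Borel-Cantelli lemma, both counts are within $(tn)^{2/3}$ of their means given $\F_{n_0}$ and $M=M^{n_0}$, for all large $tn$ and all values of the other integer parameters.
These means are
\[
\sum_v(1-M_v)^{tn-n_0}\qquad\text{and}\qquad(wn-n_0)\sum_vM_v(1-M_v)^{tn-n_0-1}.
\]
The measures $\mu^n:=n^{-1}\sum_v\delta_{nM_v}$ have mass at most $s$ and first moment at most $1$.
So we may assume that $\mu^n\to\mu$ weakly. Then
\begin{equation}
\label{eq:UV}
\frac{U(t)}n\to u(t):=\int e^{-(t-s)x}\mu(dx),\qquad\frac{V(w,t)}n\to-(w-s)u'(t).
\end{equation}

On the other hand, $U(t)$ counts the survivors of the cohort of all nodes of degree $k$ at time $sn$.
By Lemma \ref{lem:cohort},
\begin{equation}
\label{eq:u}
u(t)=z_k(s)\exp\Big(-\int_s^tr_k\Big).
\end{equation}
Hence $r_k=-u'/u$ is smooth on $(s,\infty)$, and by \eqref{eq:UV} it is either identically zero or everywhere positive there.
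Since $s$ is arbitrary, the same holds on $(0,\infty)$.
If $r_k\equiv0$, then $y_k\equiv0$ and so $z_j\equiv0$ for $j>k$.

Suppose $r_k>0$.
A node $v$ is counted by $V(w,w)$ exactly when it has one new child by time $wn$ and this child is still a leaf.
Thus $z_{k+1}(w)\ge-(w-s)u'(w)>0$.
These parent-child pairs form a cohort at time $wn$ with degrees $k+1$ and $1$, and $V(w,t)$ counts its survivors.
Lemma \ref{lem:cohort} and \eqref{eq:UV} give
\[
\frac{u'(t)}{u'(w)}=\exp\Big(-\int_w^t(r_{k+1}+r_1)\Big).
\]
Since $-u'=r_ku$, taking logarithmic derivatives yields \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main} (i) and (ii)]
Every scaling limit has $z_1(t)=pt$, and so $r_1(t)=(1-\theta)/t$.
If $r_k(t)=\rho/t$ with $\rho>0$, then \eqref{eq:key} gives $r_{k+1}(t)=(\rho+\theta)/t$.
Rates are nonnegative. So if $\theta<0$, the progression $1+\theta(k-2)$ must hit $0$ exactly, which means that $\theta\in\Theta$.
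Thus $r_k(t)=\rho_k/t$ for all $k$, and \eqref{eq:balance} gives $z_k(t)=p_kt$.
This proves (i).

For (ii), let $Y_k^n:=\sum_{v:d_n(v)=k}M_v^n$. This is the first moment of $\mu^n$ for $s=1$.
If $p_k>0$, then by \eqref{eq:UV} and \eqref{eq:u} every limit $\mu$ has first moment $-u'(1+)=\rho_kp_k$.
So $\liminf Y_k^n\ge\rho_kp_k$ for all $k$.
Since $\sum_kY_k^n\le1=\sum_k\rho_kp_k$, we get $Y_k^n\to\rho_kp_k$ on the event $A$ that $Z_1^n/n$ has a limit in $(0,1)$.

Recall that if $Y_n\to Y$ boundedly and almost surely, then $\EE(Y_n\mid\F_n)\to\EE(Y\mid\F_\infty)$ almost surely \cite{BD62}.
Apply this to $Y^n_k1_A$, and note that $\EE(Y_k^n1_{A^c}\mid\F_n)\le\PP(A^c\mid\F_n)\to0$ on $A$.
By \eqref{eq:pred},
\begin{equation}
\label{eq:qlim}
Z_k^n\,q_n(k)\longrightarrow\rho_kp_k\quad\text{almost surely on }A.
\end{equation}
The sum in (ii) is $\sum_k|Z_k^nq_n(k)-\rho_kZ_k^n/n|$.
Both sequences converge termwise to the probability vector $(\rho_kp_k)$.
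The first has sum at most $1$. The second has sum $1$ if $\theta\ge0$, and a fixed finite support if $\theta<0$.
So both converge in $\ell^1$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mle}]
Given (i), we argue as in \cite{GTT}. At most $2n/k$ nodes have degree greater than $k$.
So by \eqref{eq:ident}, $n^{-1}\partial_a\log L_a^{BO}(G_n)$ converges uniformly on $\mathcal D$ to
\[
\sum_{k\ge1}\frac{\rho_kp_k}{a+k-1}-\frac1{a+1}=\frac{a_0-a}{a_0+1}\Big(\sum_{k\ge1}\frac{p_k}{a+k-1}-\frac1{a+1}\Big).
\]
The last factor is positive by Jensen's inequality, since $(p_k)$ has mean $2$. The claim follows.
\end{proof}

A single node is invisible in a scaling limit, so the rest of Theorem \ref{thm:main} needs another tool.
Fix a node $v$. Let $A_n$ be its number of children among $v+1,\ldots,n$, and $B_n$ the number of these that are leaves of $G_n$.

\begin{lemma}
\label{lem:hub}
Almost surely, if $A_n\to\infty$, then $A_n\sim S_n:=\sum_{v<l\le n}B_l/l$.
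\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main} (iii) and of the converse]
We use L\'evy's extension of the Borel-Cantelli lemma. It says that a counting process and its compensator diverge together, and are then asymptotically equal.
The compensator of $J_n:=A_n-B_n$ is $\sum_{l<n}B_lq_l(1)$.

In case (iii), \eqref{eq:qlim} gives $nq_n(k)\to\rho_k>0$ for every $k$.
So $d_n(v)$ cannot be eventually constant, and $A_n\to\infty$.
Also $J_n\sim(1-\theta)S_n$, and Lemma \ref{lem:hub} gives $B_n/S_n\to\theta$.
That is, $S_n-S_{n-1}=(\theta+o(1))S_n/n$.
Hence $S_n$, and with it $A_n$, is regularly varying with index $\theta$.

Conversely, let $A_n$ be regularly varying with index $\theta\in(0,1)$.
Karamata's theorem gives $\sum_{l\le n}A_l/l\sim A_n/\theta$.
So $\sum_{l\le n}J_l/l\sim(1/\theta-1)A_n$ by Lemma \ref{lem:hub}.
As $J_n$ is monotone, comparing this sum at $n$ and $\lambda n$ and letting $\lambda\to1$ gives $J_n\sim(1-\theta)A_n$. Hence $B_n\sim\theta A_n$.
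Thus, locally uniformly in $t>0$,
\[
\frac1{A_n}\sum_{l<tn}B_lq_l(1)\to(1-\theta)t^\theta,\qquad\frac{B_{tn}}{A_n}\to\theta t^\theta.
\]
It follows that $\sum_{sn\le l<tn}q_l(1)\to(1-\theta)\log(t/s)$.
By \eqref{eq:flux}, every scaling limit satisfies $z_1'=1-(1-\theta)z_1/t$, and so $z_1(t)=t/(2-\theta)$.
\end{proof}

Now we solve \eqref{eq:key} in general. For a scaling limit with $z_1>0$, define
\begin{equation}
\label{eq:h}
h(t):=\exp\Big(-\int_1^tr_1\Big),\qquad\tau(t):=\int_1^th,\qquad\varphi(\tau(t)):=h(t),
\end{equation}
and let $I:=\tau((0,\infty))$. Then $T$ is the inverse of $\tau$.
Put $h_0=h$ and $h_k=h_{k-1}r_k/h$.
By induction, \eqref{eq:key} gives $h_{k-1}'=-r_kh_{k-1}$, that is, $dh_{k-1}/d\tau=-h_k$.
So $\varphi_k(\tau(t))=h_k(t)\ge0$, and $\varphi$ is {\em completely monotone} on $I$. Also
\begin{equation}
\label{eq:rphi}
r_k=\varphi\,\varphi_k/\varphi_{k-1}\qquad\text{whenever }z_k>0.
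\end{equation}
For such $k$, \eqref{eq:balance} becomes $(z_1/h_0)'=1/h$ and $(z_k/h_{k-1})'=h\,z_{k-1}/h_{k-2}$.
These ratios vanish at $0+$, because each $h_j$ is nonincreasing.
Integrating gives $z=z^\varphi$. In particular,
\begin{equation}
\label{eq:z1}
z_1(t)=\int_0^t\frac{h(t)}{h(s)}\,ds.
\end{equation}

By Bernstein's theorem \cite[Chapter IV]{Widder}, a completely monotone function on an interval unbounded above is the Laplace transform of a measure on $[0,\infty)$.
So $\varphi$ is admissible if $\sup I=\infty$.
The direct part of Theorem \ref{thm:class} therefore reduces to the following lemma.

\begin{lemma}
\label{lem:bounded}
Almost surely, if $\liminf Z_1^n/n>0$ and some scaling limit has $\sup I<\infty$, then alternative {\rm (a)} holds.
\end{lemma}

Lemmas \ref{lem:hub} and \ref{lem:bounded} and Theorems \ref{thm:m} and \ref{thm:block} are proved in the appendices.
The converse part of Theorem \ref{thm:class} is proved in the next section.

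\section{Examples}
\label{s3}

\subsection{A family of exchangeable likelihoods}

Let $\nu$ be a probability measure on $(0,\infty)$ with finite mean.
Let $\varphi$ be its Laplace transform, and $T(\tau)=\int_0^\tau d\sigma/\varphi(\sigma)$.
The following family plays a role similar to that of the Poisson-Kingman partitions \cite{Pitman03}.

\begin{proposition}
\label{prop:family}
There is a network satisfying {\rm (E), (D), (C)} and $\liminf Z_1^n/n\ge1/2$, with likelihood
\begin{equation}
\label{eq:Lnu}
L(G_n)=\int_0^\infty\frac{T(\tau)^{n-1}}{(n-1)!}\prod_{v\le n}\varphi_{d_n(v)-1}(\tau)\,d\tau.
\end{equation}
If $\nu$ is the Gamma law with shape $a$, this is the Buckley-Osthus model.
\end{proposition}

\begin{proof}
We work in continuous time.
Nodes with a self-loop appear as a Poisson process of intensity $\varphi_1/\varphi_0$.
A node born at time $\sigma$ with degree $k\in\{1,2\}$ draws a hidden weight $x$ from the law proportional to $x^{k-1}e^{-\sigma x}\nu(dx)$. It then gets children at rate $x$.
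For $k=1$ the mean weight is at most $\varphi_1(0)$, so there is no explosion.
Since $\int_0^\infty\varphi_1/\varphi_0=\infty$, there are infinitely many arrival times $\tau_1<\tau_2<\cdots$.

Integrating out the weights, the joint density of $G_n$ and $\tau_1,\ldots,\tau_n$ is
\begin{equation}
\label{eq:joint}
\varphi(\tau_n)\prod_{v\le n}\frac{\varphi_{d_n(v)-1}(\tau_n)}{\varphi(\tau_v)},
\end{equation}
where the first factor accounts for the absence of further self-loops.
Integrating over the times gives \eqref{eq:Lnu}, and hence (E) and (D).
Given the observed past, a node of degree $k$ gets children at rate $\varphi_k/\varphi_{k-1}$.
For $\varphi(\tau)=(1+\tau)^{-a}$ this is $(a+k-1)/(1+\tau)$, and self-loops appear at rate $a/(1+\tau)$. This gives \eqref{eq:BO}.

By \eqref{eq:joint}, given $\tau_n$, the variables $T(\tau_v)$, $v<n$, are uniform order statistics on $[0,T(\tau_n)]$.
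So the sequence $T(\tau_n)/T(\tau_1)$ has the same law as for the points of a Poisson process. Therefore
\begin{equation}
\label{eq:zeta}
T(\tau_n)\sim\zeta n\quad\text{almost surely, for a random }\zeta\in(0,\infty).
\end{equation}
Since $\log\varphi$ is convex, $\varphi(\tau)T(\tau)=\int_0^\tau\varphi(\tau)/\varphi(\tau-\sigma)\,d\sigma$ is nondecreasing.
The number of self-loops is asymptotic to $-\log\varphi(\tau_n)$, which is therefore $O(\log n)$. This gives (C).

Leaves get children at rate $-(\log\varphi)'$.
By the strong law for martingales with increments bounded in $L^2$,
\begin{equation}
\label{eq:leafflux}
n-Z_1^n=\sum_{l<n}Z_1^l\log\frac{\varphi(\tau_l)}{\varphi(\tau_{l+1})}+o(n).
\end{equation}
Each logarithm is at most $\log(T(\tau_{l+1})/T(\tau_l))$.
By \eqref{eq:zeta}, every scaling limit satisfies $1-z_1'\le z_1/t$, and so $z_1(t)\ge t/2$.
\end{proof}

We record a consequence of \eqref{eq:leafflux}. Suppose that along some sequence
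\begin{equation}
\label{eq:hlim}
\varphi(\tau_{tn})/\varphi(\tau_n)\longrightarrow h(t),\qquad t>0,
\end{equation}
with $h$ positive and continuous.
Then the scaling limits along this sequence satisfy $dy_1=-z_1\,d\log h$. So $z_1$ is given by \eqref{eq:z1}.

\subsection{A network with all scaling limits}

\begin{proof}[Proof of the converse part of Theorem \ref{thm:class}]
Let $\Psi$ be the countable set of Laplace transforms, on $(0,\infty)$, of probability measures with finitely many positive rational atoms of rational mass.
List its elements as $\psi_1,\psi_2,\ldots$, each infinitely often. Put
\[
\varphi(\tau):=\sum_{j\ge1}\eps_j\psi_j(\tau/b_j),\qquad\eps_j:=\frac1{(e-1)\,j!}.
\]
Here $b_j\ge1$ is chosen inductively so that it exceeds all the atoms of $\psi_j$ and $\sum_{i<j}\psi_i(b_j/(jb_i))\le\eps_j/j$.
Proposition \ref{prop:family} applies to $\varphi$.

Fix $\psi\in\Psi$, and let $j\to\infty$ with $\psi_j=\psi$.
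Then $\varphi(b_j\tau)/\eps_j\ge\psi(\tau)$, and the left side converges to the right side locally uniformly in $\tau>0$.
By dominated convergence,
\[
\eps_jT(b_j\tau)/b_j\to T_\psi(\tau):=\int_0^\tau d\sigma/\psi(\sigma).
\]
Take $n=\lfloor b_j/(\zeta\eps_j)\rfloor$. By \eqref{eq:zeta}, $\tau_{tn}/b_j\to T_\psi^{-1}(t)$.
So \eqref{eq:hlim} holds with $h$ proportional to $\psi\circ T_\psi^{-1}$, and some scaling limit has first coordinate $z_1^\psi$.

Now let $\chi$ be admissible on $I$.
For $\sigma\in I$ and $c=\chi(\sigma)$, the function $\chi_\sigma(\tau):=\chi(\sigma+c\tau)/c$, $\tau>0$, is the Laplace transform of a probability measure.
So it is a limit of elements of $\Psi$, uniformly on bounded sets.
Up to a constant factor, the function $h$ associated with $\chi_\sigma$ is that of $\chi$ shifted by $T_\chi(\sigma)$, and this shift vanishes as $\sigma\downarrow\inf I$.
By \eqref{eq:z1} and bounded convergence, $z_1^\chi$ is a limit of functions $z_1^\psi$ with $\psi\in\Psi$.

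The set of scaling limits is compact, so it contains some $z$ with $z_1=z_1^\chi$.
The construction \eqref{eq:h} then returns $\chi$, up to the affine change that preserves \eqref{eq:zphi}. Hence $z=z^\chi$.
There are no other scaling limits, since $\liminf Z_1^n/n\ge1/2$ excludes alternative (a).
\end{proof}

\subsection{Sharpness of Theorem \ref{thm:main}}

The conclusion cannot be upgraded to a representation as a mixture.
Let $\nu$ have density proportional to $x^{a-1}\log(1/x)$ on $(0,1)$, so that $\varphi(\tau)\sim C\tau^{-a}\log\tau$.
Then \eqref{eq:hlim} holds along the full sequence with $h(t)=t^{-a/(a+1)}$, and Theorem \ref{thm:main} applies with $\theta=1/(a+1)$.
We have $d_n(1)\sim x\tau_n$, where $x$ is the weight of node $1$.
By \eqref{eq:zeta}, $d_n(1)/n^\theta\to\infty$, whereas this ratio has a finite limit when $\varphi(\tau)=(1+\tau)^{-a}$.
Since the proportion of leaves identifies $a$, this network is singular with respect to every mixture of Buckley-Osthus models.

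None of the assumptions can be removed.
\begin{itemize}
\item Without convergence of the proportion of leaves, the previous subsection applies.
\item Without (E), sublinear preferential attachment gives other limits \cite{RTV}.
\item Without (D), send each node by a fair coin to one of two independent Buckley-Osthus networks with different parameters. The limit is the average of two laws of the form \eqref{eq:pk}. Its tail and its mass at $1$ correspond to different values of $\theta$.
\item Without (C), let a fair coin decide whether each node stays an isolated self-loop or joins one common star. Half of the nodes are leaves, but the limit is not geometric.
\end{itemize}

\section{Conclusion and discussion}
\label{s4}

The affine rule behind the Buckley-Osthus likelihood need not be postulated.
It emerges from two symmetries and the stability of one statistic, and the MLE keeps its meaning under these assumptions alone.
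The same symmetries leave no room for recoverable communities.
A stable block model with bounded affinities, in which a node's appeal depends only on its degree and community, must depend on the order of arrival if its communities are to be found.

Our classification concerns limits.
It does not describe the laws themselves, and Section \ref{s3} shows that there are many of them.

\begin{op}
What are the extreme points of the convex set of laws satisfying {\rm (E)} and {\rm (D)}? Is the likelihood always a function of the degrees?
\end{op}

Theorem \ref{thm:class} excludes networks that look like long paths at arbitrarily large scales.

\begin{op}
Under {\rm (E), (D), (C)}, does $\liminf Z_1^n/n=0$ imply $Z_1^n/n\to0$?
\end{op}

Finally, our results come without rates.

\begin{op}
Under which additional conditions is $\sqrt n(\widehat a_n-a_0)$ asymptotically normal, with the same variance as in the Buckley-Osthus model?
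\end{op}

\appendix

\section{Proof of Lemma \ref{lem:hub}}

Apply Lemma \ref{lem:exch} with $n_0=v$.
In the partition of $\{v+1,\ldots,n\}$, $A_n$ is the number of blocks marked $v$, and $B_n$ is the number of singletons among them.
The increment $\xi_n:=A_n-A_{n-1}$ indicates that $n$ is one of these singletons.

Let $\mathcal G_n:=\sigma(A_l,B_l:l\ge n)$.
The generating variables are invariant under permutations of $\{v+1,\ldots,n\}$. Therefore
\[
\EE(\xi_n\mid\mathcal G_n)=\frac{B_n}{n-v}=:\beta_n.
\]
Put $S_n':=\sum_{v<l\le n}\beta_l$ and $E_n:=\exp(\lambda A_n-(e^\lambda-1)S'_n)$ for $\lambda\in\mathbb R$.
The ratio $E_n/E_{n-1}$ is $\mathcal G_{n-1}$-measurable, and its mean given $\mathcal G_n$ is at most $1$.
Since $\mathcal G_n\subset\mathcal G_{n-1}$ and $E_v=1$, induction gives $\EE(E_n\mid\mathcal G_n)\le1$.

Let $n_k$ be the last $n$ with $A_n=k$, and $n_k=\infty$ if there is no last one.
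The event $\{n_k=n\}$ belongs to $\mathcal G_n$, so $\EE(E_{n_k};n_k<\infty)\le1$.
By Markov's inequality and the Borel-Cantelli lemma, almost surely on $\{A_n\to\infty\}$,
\[
\lambda k-(e^\lambda-1)S'_{n_k}\le2\log k\qquad\text{for all large }k.
\]
Letting $\lambda\to0$ from both sides through the rationals gives $S'_{n_k}\sim k$.
By monotonicity $S_n'\sim A_n$. Since $S'_n\to\infty$, also $S_n\sim S'_n$. \qed

\section{Proof of Lemma \ref{lem:bounded}}

Let $\Omega$ be the set of scaling limits, and let $(R_\lambda z)(t):=z(\lambda t)/\lambda$.
Then $z^{\lambda x}=R_\lambda z^x$, and $\Omega$ is compact and invariant under each $R_\lambda$.
There is $c>0$ such that $z_1(t)\ge ct$ on $\Omega$. Since $r_1z_1\le1$, this gives $tr_1(t)\le1/c$.
Note that $\int_s^tr_k=\int_s^tdy_k/z_k$ is continuous in $z$ wherever $z_k>0$.

Call $z\in\Omega$ {\em bounded} if $\sup I<\infty$, and in that case put $y:=\sup I-\tau$.
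A completely monotone function equals its Taylor series at a finite right endpoint, throughout its interval \cite[Chapter IV]{Widder}. So
\[
\varphi=\sum_{j\ge0}\gamma_jy^j\quad\text{on }I,\qquad\gamma_j\ge0.
\]
Here $\gamma_0=0$, because $T$ is unbounded.
Call the least $j$ with $\gamma_j>0$ the {\em order} of $z$, and let $j_0$ be the least order of a bounded element of $\Omega$.

\medskip
{\em Step 1: $\Omega$ contains a fixed point.}
Take $z$ of order $j_0$, and let $t\to\infty$, so that $y\to0$.
By \eqref{eq:rphi}, $r_1\sim j_0\gamma_{j_0}y^{j_0-1}$.
If $j_0=1$, then $tr_1\to\infty$, which is impossible.
So $j_0\ge2$ and $t\sim y^{1-j_0}/((j_0-1)\gamma_{j_0})$. This gives $tr_1\to j_0/(j_0-1)$.

A limit point $z^*\in\Omega$ of $R_\lambda z$ as $\lambda\to\infty$ therefore has $r_1(t)=(1-\theta)/t$, with $\theta=-1/(j_0-1)$.
By Proposition \ref{prop:key}, $z_k^*(t)=p_kt$.
It suffices to show that $z^x\to z^*$, since $p_1=(j_0-1)/(2j_0-1)$.

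\medskip
{\em Step 2: the network cannot leave it.}
Fix a metric for the convergence of $z^x$.
At $z^*$ we have $\int_1^2r_1=\frac{j_0}{j_0-1}\log2$ and $\int_1^2r_2=\log2$.
So for small $\eps$, every $z\in\Omega$ within distance $\eps$ of $z^*$ satisfies
\begin{equation}
\label{eq:near}
\int_1^2r_1>\log2,\qquad\int_1^2r_2<\Big(1-\frac1{j_0+1/2}\Big)\int_1^2r_1.
\end{equation}

Suppose $z^x\not\to z^*$. Decrease $\eps$ so that the distance exceeds $\eps$ for arbitrarily large $x$.
Take $x_i\to\infty$ with $z^{x_i}\to z^*$, and let $x_i'$ be the first $x>x_i$ at which the distance equals $\eps$.
Since $R_\lambda z^*=z^*$ and $(\lambda,z)\mapsto R_\lambda z$ is continuous, $x_i'/x_i\to\infty$.
A limit point $z\in\Omega$ of $z^{x_i'}$ is thus at distance $\eps$ from $z^*$, and $R_\lambda z$ satisfies \eqref{eq:near} for every $\lambda\le1$.

Let $\varphi$ be the function associated with this $z$.
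The first inequality gives $\int_0^1r_1=\infty$, so $\varphi$ is unbounded.
The second gives points arbitrarily close to $\inf I$ where
\[
\frac{\varphi\varphi''}{(\varphi')^2}=\frac{r_2}{r_1}<1-\frac1{j_0+1/2}.
\]
This is impossible for a Laplace transform, so $z$ is bounded, of order at least $j_0$.

Let $\kappa(y):=\sum_jj\gamma_jy^j/\varphi=d\log\varphi/d\log y$, which is nondecreasing in $y$.
The Cauchy-Schwarz inequality gives $\varphi\varphi''/(\varphi')^2\ge1-1/\kappa$.
Hence $\kappa<j_0+1/2$ at those points, and by monotonicity everywhere.
As $\varphi$ is unbounded, $y$ must range over all of $(0,\infty)$, and $\varphi=O(y^{j_0+1/2})$ at infinity.
So $\varphi=\gamma_{j_0}y^{j_0}$ and $tr_1\equiv j_0/(j_0-1)$.
This means that $z=z^*$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:m}}

Say that a node is in class $k$ if its in-degree is $k-1$, and define $z_k$ and $r_k$ with classes in place of degrees.
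Reveal the edges one at a time, each node being present from its first edge on.
Two nodes of the same class are equally likely to receive the next edge. To see this, exchange their roles in that edge and in the rest of the current list.
So Lemma \ref{lem:cohort} and \eqref{eq:balance} hold, and every scaling limit has $r_1(t)=\alpha/t$.
As before, it suffices to prove the following claim:
\begin{center}
if $z_k>0$ and $r_k(t)=\rho/t$ with $\rho>0$, then $z_{k+1}>0$ and $r_{k+1}(t)=(\rho+\theta)/t$.
\end{center}

Fix $0<s<H$. Call the nodes up to $sn$ {\em old}.
Condition on the history up to $sn$ and on the in-degree of every node at time $Hn$.
All compatible continuations are equally likely.
Give each node one stub for each edge that it is still to receive.
Then each edge in turn picks a uniform unused stub among the nodes present, because the number of choices at each step is fixed.
All concentration bounds below have error $O(n^{2/3})$ and hold simultaneously for all integer parameters, as in Lemma \ref{lem:cohort}.

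\medskip
{\em Step 1: the rate at which old stubs are used.}
Let $Q_l$ be the number of stubs available to node $l$, and $O_l\le Q_l$ the number of old ones.
The sequence $Q_l+ml$ is nondecreasing and $O_l$ is Lipschitz.
So we may assume that $Q_{tn}/n\to Q(t)$ almost everywhere and $O_{tn}/n\to O(t)$ uniformly.
For $t<H$ we have $O(t)>0$, since by Lemma \ref{lem:cohort} linearly many old nodes leave class $1$ between $tn$ and $Hn$.
The Azuma-Hoeffding inequality gives $O'=-mO/Q$.

By Lemma \ref{lem:cohort}, the number of nodes up to $wn$ that are in class $1$ at time $Hn$ is $npw(w/H)^\alpha+o(n)$.
The corresponding density in $w$ is $(w/H)^\alpha$.
Call a node {\em free} if it arrives after $sn$, has only old parents, and is in class $1$ at time $Hn$.
The number of free nodes up to $tn$ is then
\[
n\int_s^t(w/H)^\alpha\big(O(w)/Q(w)\big)^m\,dw+o(n).
\]

Now remove the conditioning.
The free nodes can be moved to any positions in $(sn,Hn]$, keeping the relative order of the others, without changing the likelihood.
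So, given their number, their positions form a uniform random subset.
By concentration of the hypergeometric law, the integral above is linear in $t$.
Thus $O/Q$ is proportional to $t^{-\alpha/m}$, and
\begin{equation}
\label{eq:clock}
-O'(t)=Ct^{-\alpha/m}\quad\text{on }(s,H).
\end{equation}
Here $C>0$, because $O(s)>0=O(H)$.

\medskip
{\em Step 2: the recursion.}
Return to the conditional law.
The old stubs are used in a uniform order, independent of the times at which they are used.
Let $\mu_x$ be the limit of $1/n$ times the number of old nodes that are in class $k$ at time $sn$ and have $x$ stubs.
Put $F(b):=\sum_x\mu_xb^x$ and $b(t):=O(t)/O(s)$.

At most $mHn/x$ nodes have $x$ or more stubs, and a transposition in the order affects at most two nodes.
By the bounded differences inequality for random permutations, for $s<w\le t<H$,
\begin{itemize}
\item the number of these nodes with no stub used by time $tn$ is $nF(b(t))+o(n)$;
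\item the number with exactly one stub used by $wn$, and no other by $tn$, is $n(1-b(w))F'(b(t))+o(n)$.
\end{itemize}
By Lemma \ref{lem:cohort}, $F(b(t))=z_k(s)(t/s)^{-\rho}$.
With \eqref{eq:clock}, this shows that $F'(b(t))$ is a positive multiple of $t^{-\rho-1+\alpha/m}=t^{-\rho-\theta}$.
The second count is that of the survivors of a cohort of class $k+1$ formed at time $wn$.
So $z_{k+1}>0$ and $r_{k+1}(t)=(\rho+\theta)/t$, since $s$ and $H$ are arbitrary. \qed

\section{Proof of Theorem \ref{thm:block} (i)}

Say that a node is in class $(j,k)$ if it lies in community $j$ and has degree $k$.
Along a subsequence, let $z_{jk}$ be the scaling limit of the size of this class.
Let $y^i_{jk}$ be the scaling limit of the number of nodes of community $i$ that were attached, on arrival, to this class.
When $z_{jk}>0$, put $r^i_{jk}:=(y^i_{jk})'/z_{jk}$ and $r_{jk}:=\sum_ir^i_{jk}$.

The equations \eqref{eq:balance} hold within community $j$, with $\pi_j$ in place of $1$.
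By (S), $r_{j1}(t)=\alpha_j/t$, where $\alpha_j:=1/p^{(j)}-1$.
The proof of Lemma \ref{lem:cohort} applies with classes in place of degrees.
Applied to each cause of loss separately, it also shows that a node of class $(j,k)$ in a surviving member gets a child of community $i$ at rate $r_{jk}^i$.
By (B), $r^i_{jk}\ge\delta r^{i'}_{jk}$.

In Lemma \ref{lem:exch}, mark a component attached to $v$ by $(v,i)$, where $i$ is the community of its first node.
The proof is unchanged, and de Finetti's theorem gives masses $M_{v,i}$.
Take $n_0=sn$ and a class with $z_{jk}>0$.
Let $\mu$ be a weak limit on $\mathbb R_+^K$ of $n^{-1}\sum_v\delta_{(nM_{v,i})_i}$, the sum being over that class.
With $|x|=\sum_ix_i$ and $t>s$, put
\[
u(t):=\int e^{-(t-s)|x|}d\mu,\qquad u_i(t):=\int x_ie^{-(t-s)|x|}d\mu,\qquad u_{ii'}(t):=\int x_ix_{i'}e^{-(t-s)|x|}d\mu.
\]
Let $s<w\le t$. As in \eqref{eq:UV}, the following numbers of nodes $v$ in the class, divided by $n$, converge.
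\begin{itemize}
\item Those that do not occur in a mark by time $tn$: the limit is $u(t)$.
\item Those that first occur in $(wn,tn]$, with mark $(v,i)$: the limit is $\int_w^tu_i$.
\item Those that occur once by $wn$, with mark $(v,i)$, and not again by $tn$: the limit is $(w-s)u_i(t)$.
\item Those that occur once by $wn$, with mark $(v,i)$, and next in $(wn,tn]$, with mark $(v,i')$: the limit is $(w-s)\int_w^tu_{ii'}$.
\end{itemize}

The first two counts give $u'=-r_{jk}u$ and $u_i=r^i_{jk}u$.
Suppose $r_{jk}>0$. Then every $u_i$ is positive, and the third count gives $z_{j,k+1}>0$.
That count is the number of survivors of a cohort of pairs in classes $(j,k+1)$ and $(i,1)$.
For $i'\ne i$, the fourth count is the number of these pairs lost because $v$ gets a child of community $i'$. Indeed, descendants of the first child carry the mark $(v,i)$.
Hence
\begin{equation}
\label{eq:typed}
(\log u_i)'=-r_{j,k+1}-\frac{\alpha_i}t,\qquad u_{ii'}=u_i\,r_{j,k+1}^{i'}\quad(i'\ne i).
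\end{equation}

Take $k=1$. By \eqref{eq:typed}, $r^i_{j1}/r^{i'}_{j1}=u_i/u_{i'}$ is a multiple of $t^{\alpha_{i'}-\alpha_i}$ on $(s,\infty)$.
It also lies in $[\delta,1/\delta]$.
So all the $\alpha_i$ are equal, to $1-\theta$, and $r_{j1}^i(t)=\widetilde P_{ji}(1-\theta)/t$ for a positive stochastic matrix $\widetilde P$.

Suppose that $r^i_{jk}(t)=\widetilde P_{ji}\rho/t$ with $\rho>0$.
Then $u_i(t)=C\widetilde P_{ji}t^{-\rho-1}$, and \eqref{eq:typed} gives $r_{j,k+1}(t)=(\rho+\theta)/t$.
The symmetry $u_{ii'}=u_{i'i}$ gives $\widetilde P_{ji}r^{i'}_{j,k+1}=\widetilde P_{ji'}r^i_{j,k+1}$.
Summing over $i'$ yields $r^i_{j,k+1}=\widetilde P_{ji}r_{j,k+1}$.
By induction, $\theta\in\Theta$ and
\[
z_{jk}(t)=\pi_jp_kt,\qquad y^i_{jk}(t)=\pi_j\widetilde P_{ji}\rho_kp_kt.
\]
Summing over $k$ gives $\pi_j\widetilde P_{ji}\le e_{ji}$.
Both sides sum to $1$ over $i$ and $j$, so they are equal. Thus $\widetilde P=P$ and $\pi P=\pi$.

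Finally, for $s=1$ we have $\int x_i\,d\mu=u_i(1+)=\pi_jP_{ji}\rho_kp_k$, and these numbers sum to $1$ over $i,j,k$.
The proof of Theorem \ref{thm:main} (ii) now applies with $(j,k,i)$ in place of $k$.
It gives the stated convergence in total variation, and also
\begin{equation}
\label{eq:qtyped}
n\,q_n(j,k;i)\longrightarrow\rho_kP_{ji}\quad\text{almost surely, whenever }p_k>0.
\end{equation}
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:block} (ii)}

The idea is to use (E) to move the descendants of a node to the end of the history. There \eqref{eq:qtyped} gives the law of their memberships.

A {\em pattern} $\omega$ of size $r$ is a way of growing $r$ descendants, in order, from a leaf. It specifies all the memberships, including that of the leaf.
Its weight $W(\omega)$ is the product of $\rho_kP_{ji}$ over the $r$ arrivals, where $i$ is the community of the new node and $(j,k)$ is the current class of its parent.
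We consider only patterns of positive weight. This restriction does not involve the memberships.

Let $g$ be a history of size $N$ with $L(g)>0$, and let $v$ be a leaf of $g$ in the community prescribed by $\omega$.
Write $g\oplus\omega$ for the history obtained by appending $\omega$ at $v$.
Call $(g,v)$ {\em $(\omega,\eta)$-good} if $N^rL(g\oplus\omega)/L(g)$ is within a factor $e^{\pm\eta}$ of $W(\omega)$.

\medskip
{\em Step 1: the expected number of such leaves at time $N$ that are not $(\omega,\eta)$-good is $o(N)$.}
We use induction on $r$, the case $r=0$ being trivial.
Let $\omega'$ be $\omega$ without its last node, and let $(j,k,i)$ describe that last arrival.
Call a history of size $N+r-1$ {\em atypical} if $Nq_{N+r-1}(j,k;i)$ is not within a factor $e^{\pm\eta/2}$ of $\rho_kP_{ji}$.
By \eqref{eq:qtyped}, atypical histories have total probability $o(1)$.
By (E), atypicality is invariant under isomorphism, since $q$ is a ratio of likelihoods.

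Fix $\eps>0$. By the induction hypothesis, it suffices to bound $\sum L(g)$ over the $(\omega',\eta/2)$-good pairs $(g,v)$ with $v\le(1-\eps)N$ and $g\oplus\omega'$ atypical.
For such a pair, interleave the $r-1$ appended nodes with the nodes of $g$ that come after $v$.
This produces at least $(\eps N)^{r-1}/(r-1)!$ atypical histories, each with likelihood at least $e^{-\eta/2}W(\omega')N^{1-r}L(g)$.
The resulting history and $v$ together determine $g$ and the interleaving.
So the sum is at most a constant times $N\,\PP(\text{atypical})=o(N)$.

\medskip
{\em Step 2: regular nodes.}
Fix integers $R,C$ and $\eta>0$.
For a node $v$ of $G_n$ without a self-loop, let $g$ be the history obtained by deleting its strict descendants and closing the gaps in the labels.
Call $v$ {\em regular} if these descendants form a pattern of size at most $C$, and $(g,v)$ is $(\omega,\eta)$-good for every pattern $\omega$ of size at most $C$ starting from community $c_v$.

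Let $\mathcal H_v$ be generated by the graph $G_n$ and the memberships of all nodes other than the strict descendants of $v$.
Regularity of $v$ is $\mathcal H_v$-measurable.
By (E), given $\mathcal H_v$, each assignment of memberships to the descendants has probability proportional to $L(g\oplus\omega)$, where $\omega$ is the resulting pattern.
For regular $v$, this law is within a factor $e^{\pm2\eta}$ of that of a Markov chain with matrix $P$ run down the tree.
So if $u$ is exactly $R$ generations below a regular node $v$,
\begin{equation}
\label{eq:post}
|\PP(c_u=i\mid\mathcal H_v)-\pi_i|\le\eps_0:=e^{2\eta}-1+\max_j|(P^R)_{ji}-\pi_i|.
\end{equation}
We call such a node $u$ {\em covered}.

\medskip
{\em Step 3: most nodes are covered.}
Let $N_R(\omega)$ be the number of nodes in generation $R$ of $\omega$.
Counting interleavings again, the expected number of covered nodes is
\[
\sum_{\omega:\,r\le C}N_R(\omega)\sum_{(g,v)}\binom{n-v}rL(g\oplus\omega).
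\]
The inner sum runs over the pairs with $g$ of size $n-r$ that are good in the sense required for regularity.

Put $\alpha=\rho_1$. By Lemma \ref{lem:cohort}, the rescaled arrival times of the leaves of community $j$ have limiting density $\pi_js^\alpha$ on $(0,1)$.
With Step 1, the expected fraction of covered nodes is therefore at least
\begin{equation}
\label{eq:covered}
e^{-\eta}\sum_{\omega:\,r\le C}N_R(\omega)\,\pi_{j(\omega)}W(\omega)\int_0^1s^\alpha\frac{(1-s)^r}{r!}\,ds-o(1),
\end{equation}
where $j(\omega)$ is the community of the initial leaf.
Summing $\pi_{j(\omega)}W(\omega)$ over the memberships leaves the product of the factors $\rho_k$.

Consider the branching process in which an individual with $k-1$ children gives birth at rate $\rho_k$.
After $r$ births the total rate is $\alpha+r$.
So this product, multiplied by $s^\alpha(1-s)^r/r!$, is the probability of seeing the given pattern at time $-\log s$.
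For $C=\infty$, the sum in \eqref{eq:covered} is thus the expected size of generation $R$ at an independent standard exponential time.
By \eqref{eq:ident}, it equals
\[
\Big(\sum_{k\ge1}\prod_{j\le k}\frac{\rho_j}{1+\rho_j}\Big)^R=1.
\]
Hence, for $C$ large, the expected fraction of uncovered nodes is at most $2\eta+o(1)$.

\medskip
{\em Step 4: the second moment.}
Let $D:=\sum_{u\in A_n}(1\{c_u=i\}-\pi_i)$, so that
\[
\EE D^2=\sum_u\EE\big[1\{u\in A_n\}(1\{c_u=i\}-\pi_i)D\big].
\]
The event that $u\in A_n$ and $u$ is $R$ generations below a given regular node $v$ belongs to $\mathcal H_v$.
On this event, $D$ differs by at most $C$ from an $\mathcal H_v$-measurable variable bounded by $n$.
By \eqref{eq:post} and Step 3,
\[
\EE D^2\le\eps_0n^2+Cn+(2\eta+o(1))n^2.
\]
Since $P$ is positive and $\pi P=\pi$, we can make $\eps_0+2\eta$ arbitrarily small by taking $R$ large and $\eta$ small. \qed

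\end{document}
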